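# Forecasting Distributions as Well as the Best Linear Filter

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper finds the price of not knowing which linear filter to use when the parameter of a Gaussian forecast is a weighted average of past data. The price is the minimax regret under logarithmic loss over $T$ arbitrary, unbounded observations. For the mean, it has order $T^{1/4}$ against all decreasing weights, $T^{1/(2k+2)}$ against $k$-monotone weights, and $\ln^3T$ against all mixtures of exponential smoothers. For the variance, it has order $T$ for every finite $k$, so no algorithm can match the best mixture of rolling windows. Against mixtures of exponential smoothers, it falls to order $\ln^4T$ if the total weight is bounded away from one. It is $T^{1/2}$, up to logarithms, if the weights may sum to one.

**Keywords:** Exponential Smoothing, Forecast Combination, Linear Filter, Minimax Regret, Rolling Window, Volatility.

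**JEL:** C53, C14, C22.

## 1 Introduction

This paper asks whether one can forecast a distribution almost as well as if the best way of weighting past observations were known in advance. No assumption is made on how the data arise.

The question comes from Sancetta (2005). There, the mean and variance of a Gaussian forecast are produced by linear filters, and each filter in a finite list is treated as an expert. Multiplicative updates then match the best filter in the list. This leaves open how well one can do against all the filters that a forecaster might reasonably have used.

The weakest common requirement on a filter is that older data should not receive more weight than newer data. Such filters are exactly the mixtures of rolling windows. Requiring the first $k$ differences of the weights to alternate in sign gives a decreasing chain of classes, which ends at the mixtures of exponential smoothers. We find the minimax regret along the whole chain.

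Table I. Order of the Minimax Regret, Weights Summing to at Most $\rho$.

| Class of filters | Mean | Variance |
|---|---|---|
| Mixtures of rolling windows ($k=1$) | $T^{1/4}$ | $T$ |
| $k$-monotone weights, $k<\infty$ | $T^{1/(2k+2)}$ | $T$ |
| Mixtures of exponential smoothers, $\rho<1$ | $\ln^3T$ | $\ln^4T$ |
| Mixtures of exponential smoothers, $\rho=1$ | $\ln^3T$ | between $T^{1/2}\ln^{3/2}T$ and $T^{1/2}\ln^2T$ |

For the mean, arbitrary data cost no more, in order of magnitude, than data generated by one of the filters, even with a unit root. For the variance this fails. When $\rho<1$, the best mixture of rolling windows can be learnt if it generates the data, but not in the worst case, and no finite $k$ repairs this.

Choosing and averaging windows and discount factors is a standard problem in econometrics (Pesaran and Timmermann, 2007, Giraitis et al., 2013). Combinations of rolling averages are used by Corsi (2009) and Baranowski et al. (2024). Combinations of exponentially decaying volatility components are used by Ding and Granger (1996).

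For bounded individual sequences under square loss, autoregressions of order $p$ can be matched with regret $O(p\ln T)$ (Singer et al., 2002). Anava et al. (2013) treat ARMA predictors, and Han et al. (2013) treat strategies with unbounded memory. For our classes, the exponentiated gradient algorithm of Kivinen and Warmuth (1997) gives $O((T\ln T)^{1/2})$ on bounded data. Online isotonic regression has rate $T^{1/3}$ up to logarithms (Kotłowski et al., 2016). There the monotone object is the regression function, whereas here it is convolved with the data.

Hazan et al. (2017) showed that mixtures of exponential responses are close to a space of polylogarithmic dimension (see also Rashidinejad et al., 2020). Gao et al. (2010) found a cubic logarithm in the entropy of Laplace transforms. A polylogarithmic bound for the mean is therefore to be expected, and our contribution in that case is the exact order without a bound on the data. Among probabilistic results, Aggarwal (2026) finds the minimax expected regret for infinite-memory logistic models with exogenous inputs and a separate bound on each coefficient. Wintenberger (2021) gives stochastic regret bounds for ARCH forecasts when volatility is bounded. To our knowledge, the minimax rates in Table I are new.

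Section 2 defines the problem. Section 3 gives the algorithm and the rates for the mean, and Section 4 deals with the variance. Section 5 covers point prediction. Section 6 lists what remains open. Proofs are in the Appendix.

### 1.1 Notation

The letters $c,C$ denote positive constants that depend at most on $k$ and $\rho$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. All statements are for $T$ larger than a number depending on $k$ and $\rho$. We put $\ell:=\ln T$.

The cardinality of $A$ is $\#A$, the Euclidean norm is $\|\cdot\|$, and relative entropy is $\mathrm{KL}$. For a sequence $v$, put $\Delta v_j:=v_{j+1}-v_j$ and $\hat v(\omega):=\sum_jv_je^{\mathrm ij\omega}$. For $x\in\mathbb R^T$, the vector $v*x\in\mathbb R^T$ has entries $\sum_{1\le j<t}v_jx_{t-j}$. A sequence is *$k$-monotone* if $(-\Delta)^mv\ge0$ for all integers $0\le m\le k$. The value $k=\infty$ is allowed.

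## 2 Background

The observations $x_1,\dots,x_T$ are revealed one at a time. Before seeing $x_t$, the forecaster issues a density $q_t$, and then loses $-\ln q_t(x_t)$. An algorithm is thus a joint density $q=\prod_tq_t$.

Fix $k\in\{1,2,\dots,\infty\}$ and $0<\rho\le1$. The reference class $\mathcal W_k(\rho)$ consists of the filters satisfying the following.

**Condition 1** *The sequence $w=(w_j)_{j\ge1}$ is $k$-monotone and $\sum_jw_j\le\rho$.*

**Example 2** *A rolling window of length $n$ has weights $n^{-1}1\{j\le n\}$. Each $w\in\mathcal W_1(\rho)$ is a mixture of these, with masses $\mu_n:=n(w_n-w_{n+1})$ that sum to $\sum_jw_j$.*

**Example 3** *By Hausdorff's moment theorem, $w\in\mathcal W_\infty(\rho)$ if and only if*
$$w_j=\int_{[0,1)}(1-\lambda)\lambda^{j-1}\nu(d\lambda)$$
*for a measure $\nu$ of mass at most $\rho$. A point mass gives an exponential smoother.*

In the *mean problem*, filter $w$ issues the forecast $N((w*x)_t,1)$. In the *variance problem*, the observations are nonzero, $y_t:=x_t^2$, and filter $w$ issues $N(0,h_t)$, where
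$$h_t=r_t+\sum_{j<t}w_jy_{t-j},\qquad r_t:=1-\sum_{j<t}w_j.\tag{1}$$
Thus $h_t$ is a weighted average of past squares and an initial value, normalised to one. A point mass in Example 3 gives the GARCH(1,1) recursion.

In either problem, let $p_w$ be the joint density produced by $w$. The minimax regret and its probabilistic counterpart are
$$\mathcal R_T:=\inf_q\sup_x\sup_{w\in\mathcal W_k(\rho)}\ln\frac{p_w(x)}{q(x)},\qquad \bar{\mathcal R}_T:=\inf_q\sup_{w\in\mathcal W_k(\rho)}\mathrm{KL}(p_w,q).$$
Clearly $\bar{\mathcal R}_T\le\mathcal R_T$. By Shtarkov (1987),
$$\mathcal R_T=\ln\int\sup_wp_w(x)\,dx,\tag{2}$$
and the optimal $q$ is proportional to the integrand. If the data are restricted to a set, the integral is taken over that set.

**Remark 4** *In the mean problem, every mixture $q=\int p_v\,\Pi(dv)$ has infinite worst case regret. Choose $w$ such that $\Pi$ gives no mass to filters agreeing with $w$ at all lags below $T$. Let $x-w*x=(1,0,\dots,0)$. Then, as $s\to\infty$,*
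$$\frac{q(sx)}{p_w(sx)}=\int\exp\{-s^2\|(v-w)*x\|^2/2\}\,\Pi(dv)\to0.$$
*So the experts have to be modified before they are combined.*

## 3 The Algorithm for the Mean

We let every expert treat its forecast errors as slightly autocorrelated. Let $K$ be a symmetric $T\times T$ matrix with eigenvalues in $[0,1/2]$, and put $\|e\|_K^2:=\langle e,(I-K)e\rangle$. For a real sequence $v$ define
$$p_{v,K}(x):=(2\pi)^{-T/2}\det(I-K)^{1/2}\exp\{-\|x-v*x\|_K^2/2\}.$$
This is a density, because $x\mapsto x-v*x$ has unit determinant. Given a prior $\Pi$, the algorithm is
$$q(x):=\int p_{v,K}(x)\,\Pi(dv).\tag{3}$$
In sequential form, (3) is the usual multiplicative update applied to the modified experts.

### 3.1 Properties of the Algorithm

Put $\Lambda_T:=T^{1/(2k+2)}$ for finite $k$, and $\Lambda_T:=\ln^3T$ for $k=\infty$. The next result says that one matrix of small trace absorbs the error made in approximating any filter, on every data sequence.

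**Proposition 5** *There are $\Pi$ and $K$, depending only on $T$ and $k$, with $\operatorname{tr}K\lesssim\Lambda_T$ and the following property. For each $w\in\mathcal W_k(1)$ with $\sum_jw_j<1$, there is a distribution $Q_w$ such that $\mathrm{KL}(Q_w,\Pi)\lesssim\Lambda_T$ and*
$$\int\|x-v*x\|_K^2\,Q_w(dv)\le\|x-w*x\|^2\qquad\text{for all }x\in\mathbb R^T.\tag{4}$$

**Theorem 6** *In the mean problem, for all $1\le k\le\infty$ and $0<\rho\le1$,*
$$\mathcal R_T\asymp\bar{\mathcal R}_T\asymp\Lambda_T.$$
*Algorithm (3) attains this order.*

**Remark 7** *Both $\Pi$ and $K$ are constructed in Section A.1. For finite $k$, $K$ is a Toeplitz matrix and $\Pi$ is a mixture of at most $2T^2$ product Laplace laws. The algorithm then involves only integrals of log-concave functions.*

## 4 Forecasting the Variance

**Theorem 8** *In the variance problem the following hold.*

*(i) If $k<\infty$ and $0<\rho\le1$, then $\mathcal R_T\asymp T$.*

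*(ii) If $k=\infty$ and $0<\rho<1$, then $\mathcal R_T\asymp\ln^4T$.*

*(iii) If $k=\infty$ and $\rho=1$, then $T^{1/2}\ln^{3/2}T\lesssim\mathcal R_T\lesssim T^{1/2}\ln^2T$.*

**Remark 9** *The lower bounds in (i) and (ii) use a single burst of volatility. A geometric rise of $y_t$ to $e^B$ costs only $O(B)$ in (2). While the burst fades, the variance is governed by the weight at the lag equal to the age of the burst. Relative errors in that weight then matter, however small the weight is. Part (iii) needs no burst, because a variance without an intercept can decay exponentially by itself, as in Nelson (1990).*

Linear regret uses very large observations. The next result shows how the regret grows with their size. Let $\mathcal R_T(B)$ be the minimax regret when $\max_ty_t\le e^B$.

**Theorem 10** *In the variance problem with $k=1$, $\rho<1$ and $20\ln T\le B\le T$,*
$$T^{1/3}B^{2/3}\lesssim\mathcal R_T(B)\lesssim T^{1/3}B^{2/3}\ln^{2/3}(eT/B).$$

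Hence the variance is harder than the mean even for data of polynomial size. Theorem 10 also separates worst case bounds from probabilistic ones.

**Corollary 11** *In the variance problem with $k<\infty$ and $\rho<1$, we have $\bar{\mathcal R}_T\lesssim T^{1/3}\ln^{4/3}T$, although $\mathcal R_T\asymp T$.*

## 5 Prediction of Individual Sequences

The rates for the mean carry over to point forecasts $\tilde x_t$ based on $x_1,\dots,x_{t-1}$.

**Theorem 12** *For all $1\le k\le\infty$ and $0<\rho\le1$,*
$$\inf_{\tilde x}\ \sup_{x\in[-1,1]^T}\Big\{\|x-\tilde x\|^2-\inf_{w\in\mathcal W_k(\rho)}\|x-w*x\|^2\Big\}\asymp\Lambda_T.$$

In particular, the best decreasing weights can be matched on every bounded sequence with average excess loss $O(T^{-3/4})$, and this order cannot be improved.

## 6 Final Remarks

Knowledge of $T$ is inessential in Theorems 6 and 8. An inequality $q\ge e^{-R}p_w$ passes to marginals, so mixing the algorithms for horizons $2,4,8,\dots$ adds only $O(\ln\ln T)$ to the regret.

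Logarithmic gaps remain in Theorem 8(iii) and Theorem 10. The upper bounds for the variance use large finite covers, and we have not given an efficient implementation. We have also treated the mean and the variance separately. Filtering both at once, and allowing the best filter to shift over time, are natural next problems.

## A Proofs

### A.1 Proposition 5

Fix $w$ as in the statement and put $\varepsilon:=x-w*x$. The map $x\mapsto w*x$ is a contraction whose $T$th power vanishes, so
$$\|x\|\le T\|\varepsilon\|.\tag{5}$$
With $\mu_n$ as in Example 2, put $G_j:=\sum_{n\ge j}\mu_n$. This sequence is nonincreasing, and $jw_j\le G_j\le1$.

Let $J:=\lfloor\log_2T\rfloor$ and $D_i:=\{2^i,\dots,2^{i+1}-1\}$ for $0\le i\le J$. Let $g_i$ be the smallest element of $\{2^{-J},\dots,1/2,1\}$ that is at least $G_{\lceil2^{i-1}\rceil}$. The *profile* $(g_i)$ is nonincreasing, so there are at most $\binom{2J+1}{J}\le2T^2$ profiles.

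**Lemma 13** *For $|\omega|\le\pi$ and $0\le i\le J$, $\ |1-\hat w(\omega)|\gtrsim g_i\min(1,2^i|\omega|)$.*

**Proof.** Take $\omega>0$ and put
$$a_n:=n^{-1}\sum_{j\le n}\big(1-\cos j\omega+\tfrac14\sin j\omega\big).$$
If $n\omega\le\pi$, the $j$th term is at least $j\omega/(2\pi)$. If $n\omega>\pi$, the average of the cosines is at most $1/(2n\sin(\omega/2))\le1/2$, so $a_n\ge1/4$. In both cases $a_n\gtrsim\min(1,n\omega)$. Applying the functional $\operatorname{Re}-\frac14\operatorname{Im}$ to $1-\hat w(\omega)$ gives
$$|1-\hat w(\omega)|\gtrsim1-\sum_n\mu_n+\sum_n\mu_n\min(1,n\omega).$$
The right side is at least $G_j\min(1,j\omega)$ for every $j$, which settles the case $g_i>2^{-J}$. It is also at least $\omega/\pi$, which settles the case $g_i=2^{-J}$. ■

**Lemma 14** *Let $k<\infty$. There are sequences $\psi$, not depending on $w$, arranged in groups $(i,d)$ of size $kd$, where $0\le i\le J$ and $d\in\{1,2,4,\dots,2^i\}$, such that at lags below $2^{J+1}$*
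$$w=\sum_i\bar w_i1_{D_i}+\sum_\psi c_\psi\psi,\qquad0\le\bar w_i\le1.\tag{6}$$
*In group $(i,d)$,*
$$\sum_\psi|c_\psi|\lesssim g_i2^{-i}d^{1-k},\qquad|\hat\psi(\omega)|\lesssim\min(2^i/d,1/|\omega|)\min(1,2^i|\omega|).$$

**Proof.** If $f$ is 2-monotone, then $-\Delta f_{j+s}\le f_j/(s+1)$. Apply this $m$ times, starting at $j=\lceil2^{i-1}\rceil$ with $s=\lfloor2^{i-1}/k\rfloor$. This gives
$$|\Delta^mw_{2^i}|\lesssim g_i2^{-i(m+1)},\qquad0\le m<k.\tag{7}$$

Split $D_i$ into $d$ intervals of length $L=2^i/d$. For such an interval $I$ with first point $a$, let
$$P_I(j):=\sum_{m<k}\binom{j-a}{m}\Delta^mw_a.$$
Let $I'$ be its dyadic parent, with first point $a'$, and put $P_{I'}:=0$ when $d=1$. Since $P_I=w$ on $I$ when $L=1$, telescoping gives $w=\sum_I(P_I-P_{I'})1_I$ on $D_i$. By Newton's formula,
$$(P_I-P_{I'})1_I=\sum_{m<k}c_{I,m}\chi_{I,m},$$
where
$$\chi_{I,m}(j):=L^{-m}\binom{j-a}{m}1_I(j),\qquad c_{I,m}:=L^m\Delta^m(w-P_{I'})_a.$$

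For $d>1$, the differences of $w-P_{I'}$ of orders below $k$ vanish at $a'$. Also $a-a'\in\{0,L\}$ and $\Delta^{k-1}w$ is monotone. Repeated summation therefore yields
$$|c_{I,m}|\le L^{k-1}|\Delta^{k-1}w_a-\Delta^{k-1}w_{a'}|.$$
Summing over $I$ and using (7) bounds the coefficients. For $d=1$, use (7) directly.

Finally, let $\psi$ be $\chi_{I,m}$ minus its average over $D_i$ times $1_{D_i}$. Then (6) holds, with $\bar w_i$ the average of $w$ over $D_i$. The sequence $\psi$ sums to zero, is supported on $D_i$, has $\sum_j|\psi_j|\le2L$, and has total variation at most 4. Hence $|\hat\psi(\omega)|\lesssim\min(L,1/|\omega|,L2^i|\omega|)$. As $L\le2^i$, this is the stated bound. ■

**Proof of Proposition 5, $k<\infty$.** We use Laplace priors, which are known to suit coefficients with bounded absolute sum (e.g. Agapiou and Wang, 2024). Put
$$n_i:=(T/2^i)^{1/(2k+1)},\qquad s_{id}:=\min(d,n_i),$$
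$$b_{id}:=2^{-i}s_{id}^{-k},\qquad\beta_{id}:=\big(s_{id}/(T2^i)\big)^{1/2}.$$
Then $b_{id}/\beta_{id}=(n_i/s_{id})^{k+1/2}\ge1$. Let $\gamma\in(0,1)$ be a constant fixed below.

Under $\Pi$, a profile is drawn uniformly, and $v$ has the form (6) with independent centred Laplace coefficients. Their scale is $\gamma g_ib_{id}$ in group $(i,d)$, and 1 for the block averages. Under $Q_w$, the profile is that of $w$, and the coefficients are independent Laplace variables centred at those of $w$. Their scales are $\gamma g_i\beta_{id}$ and $\gamma T^{-3}$ respectively.

*Inequality (4).* Since $\sum_jw_j<1$, the function $\hat\psi/(1-\hat w)$ is the transform of a summable causal filter, which maps $\varepsilon$ to $\psi*x$. By Parseval's identity and Lemmata 13 and 14, in group $(i,d)$,
$$\|\psi*x\|^2\lesssim g_i^{-2}\int_{-\pi}^\pi\min(2^i/d,1/|\omega|)^2|\hat\varepsilon(\omega)|^2d\omega.$$
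By (5), $\|1_{D_i}*x\|\le T^2\|\varepsilon\|$. Independence of the coefficients now gives
$$\int\|(v-w)*x\|^2Q_w(dv)\le\frac1{2\pi}\int_{-\pi}^\pi f|\hat\varepsilon|^2=:\langle\varepsilon,K\varepsilon\rangle,\tag{8}$$
where
$$f(\omega):=C\gamma^2\Big[T^{-1}+\sum_{i,d}d\beta_{id}^2\min(2^i/d,1/|\omega|)^2\Big].$$
This defines a Toeplitz matrix $K$ that does not depend on $w$. The sum in $f$ is at most
$$\sum_{i,d}\frac{2^i}{T}\frac{s_{id}}d\lesssim\sum_i\frac{2^i}T(1+\ln n_i)\lesssim1.$$
Fix $\gamma$ so that $f\le1/2$. The eigenvalues of $K$ then lie in $[0,1/2]$. Under $Q_w$, the vector $(v-w)*x$ has mean zero, so the left side of (4) equals
$$\|\varepsilon\|^2-\langle\varepsilon,K\varepsilon\rangle+\int\|(v-w)*x\|_K^2\,Q_w(dv).$$
By (8), this is at most $\|\varepsilon\|^2$.

*Trace and relative entropy.* We have $\operatorname{tr}K=(T/2\pi)\int f\lesssim1+\sum_{i,d}s_{id}$. A Laplace law with centre $a$ and scale $\beta\le b$ has relative entropy at most $\ln(b/\beta)+|a|/b$ from the centred law with scale $b$. In our case the logarithm vanishes when $d\ge n_i$. Lemma 14 therefore gives
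$$\operatorname{tr}K+\mathrm{KL}(Q_w,\Pi)\lesssim\ell^2+\sum_{i,d}s_{id}\big(1+\ln(n_i/s_{id})\big).$$
For fixed $\tau\in(0,1)$, each summand is at most a constant times $d^\tau n_i^{1-\tau}$. The sum over $d$ is thus at most a constant times
$$2^{i\tau}n_i^{1-\tau}=\Lambda_T\,(2^i/\Lambda_T)^{((2k+2)\tau-1)/(2k+1)}.$$
Take $\tau=1/2$ when $2^i\le\Lambda_T$, and $\tau=1/(4k+4)$ otherwise. Both sums over $i$ are geometric, and their total is $O(\Lambda_T)$. ■

**Proof of Proposition 5, $k=\infty$.** The function $\int_{(0,1)}(1-\lambda)\lambda^{z-1}\nu(d\lambda)$ is analytic and bounded by one on $\operatorname{Re}z>1$. It equals $w_j$ at $z=j\ge2$. For $i\ge1$, expand it in powers of $\zeta=(z-3\cdot2^{i-1})/2^i$. The coefficients are bounded by one, and $|\zeta|\le1/2$ on $D_i$.

Keep $O(\ell)$ coefficients per block, and round them and $w_1$ to multiples of $T^{-4}$. We obtain a fixed set of $\exp\{O(\ell^3)\}$ filters, one of which, $v$, is within $T^{-3}$ of $w$ at every lag below $T$. By (5), $\|x-v*x\|\le(1+1/T)\|\varepsilon\|$. Take $\Pi$ uniform on this set, $Q_w$ the point mass at $v$, and $I-K=(1+1/T)^{-2}I$. ■

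### A.2 Theorems 6 and 12

We use two standard facts. The first is the variational inequality
$$-\ln\int e^{-F}d\Pi\le\int F\,dQ+\mathrm{KL}(Q,\Pi),\tag{9}$$
applied as in Kakade and Ng (2004). The second is the Gilbert–Varshamov bound: $\{0,1\}^N$ contains $\lceil e^{N/8}\rceil$ vectors at mutual Hamming distance at least $N/4$.

**Lemma 15** *Suppose that laws $P_1,\dots,P_N$, with densities $p_i$, satisfy $P_i(A_i)\ge1/2$ for disjoint events $A_i$. Then $\int_{\cup A_i}\max_ip_i\ge N/2$. Moreover, $\max_i\mathrm{KL}(p_i,q)\ge\frac12\ln N-\ln2$ for every $q$.*

**Proof.** The first claim is immediate. For the second, some $A_i$ has $q$-probability at most $1/N$. Apply the data processing inequality to its indicator. ■

**Lemma 16** *Let $x=w*x+\varepsilon$, where either the $\varepsilon_t$ are independent $N(0,1)$, or $x_t\in\{-1,1\}$ has conditional mean $(w*x)_t$. There is a finite $\mathcal F\subset\mathcal W_k(\rho/2)$, with $\ln\#\mathcal F\asymp\Lambda_T$, such that under every $w\in\mathcal F$, least squares over $\mathcal F$ recovers $w$ with probability at least $1/2$.*

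**Proof.** Put $N:=\lfloor T^{1/3}\rfloor$. We first show that it suffices to have, for a large constant $C_0$ and all distinct $w,w'\in\mathcal F$,
$$\sum_{j>N}w_j\le T^{-2},\qquad T\|w-w'\|^2\ge C_0\ln\#\mathcal F.\tag{10}$$

In both models $\mathbb E(e^{s\varepsilon_t}\mid\text{past})\le e^{s^2/2}$. In the second, $1/2\le|\varepsilon_t|\le3/2$. Consider the matrix $\Gamma_{ij}:=\sum_{t\le T}\varepsilon_{t-i}\varepsilon_{t-j}$ for $1\le i,j\le N$, with $\varepsilon_t:=0$ for $t\le0$. Each off-diagonal entry is a martingale sum with second moment at most $T$. So the off-diagonal part has norm $O_p(NT^{1/2})=o_p(T)$.

With probability tending to one, uniformly in $w$, the diagonal entries are at least $T/10$, all eigenvalues of $\Gamma$ exceed $T/20$, and $\|\varepsilon\|^2\le3T$. On this event, (10) gives $\|u*\varepsilon\|^2\gtrsim T\|u\|^2$ for every $u=w'-w$. Since $u*\varepsilon=u*x-w*(u*x)$, also $\|u*x\|^2\gtrsim T\|u\|^2$.

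Least squares can select $w'$ only if $2\langle\varepsilon,u*x\rangle\ge\|u*x\|^2$. On the other hand,
$$\mathbb E\exp\{\langle\varepsilon,u*x\rangle/2-\|u*x\|^2/8\}\le1.$$
So the probability that the above event occurs and $w'$ is selected is at most $\exp\{-cT\|u\|^2\}\le(\#\mathcal F)^{-2}$. A union bound shows that (10) suffices.

*Finite $k$.* Put $b_j:=\binom{L-j+k}{k}$ for $j\le L$, and $b_j:=0$ otherwise. Then $(-\Delta)^mb_j\ge1\{j\le L\}$ for $m\le k$. Hence
$$w=cL^{-k-1}(2^kb+\theta)$$
lies in $\mathcal W_k(\rho/2)$ for every $\theta\in\{0,1\}^L$, extended by zeros. Restrict $\theta$ to a Gilbert–Varshamov set. Then $\|w-w'\|^2\gtrsim L^{-2k-1}$, and (10) holds when $L$ is a small constant multiple of $\Lambda_T$.

*Infinite $k$.* Put $n:=\lfloor\ell^2/10^4\rfloor$, $M:=\lfloor T^{1/10}\rfloor$, $\delta:=100/\ell$ and $\lambda_i:=\tanh(i\delta)$. Then $1-\lambda_i\ge T^{-1/50}$ for $i\le n$. Let $\mathcal F$ consist of the filters
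$$w_j=\frac{\rho}{2nM}\sum_{i=1}^n\theta_i(1-\lambda_i)\lambda_i^{j-1},\qquad\theta\in\{1,\dots,M\}^n.$$
The first part of (10) holds, and $n\ln M\asymp\ell^3$.

Suppose $\theta_i\ne\theta_i'$. The Blaschke product $F(z):=\prod_{s\ne i}(z-\lambda_s)/(1-\lambda_sz)$ has Taylor coefficients of Euclidean norm one, and vanishes at each $\lambda_s$ with $s\ne i$. Pairing these coefficients with $w-w'$ gives
$$\|w-w'\|\ge\frac{\rho(1-\lambda_i)|F(\lambda_i)|}{2nM}.$$
Moreover,
$$|F(\lambda_i)|=\prod_{s\ne i}\tanh(|i-s|\delta)\ge\exp\Big\{\frac2\delta\int_0^\infty\ln\tanh t\,dt\Big\}=e^{-\pi^2/(4\delta)}\ge T^{-1/40}.$$
Thus $\|w-w'\|\ge T^{-1/4}$, and (10) follows. ■

**Proof of Theorem 6.** Since $-\ln\det(I-K)\le2\operatorname{tr}K$, (4) and (9) give
$$-\ln q(x)\le-\ln p_w(x)+\operatorname{tr}K+\mathrm{KL}(Q_w,\Pi)\le-\ln p_w(x)+C\Lambda_T.$$
This extends to $\sum_jw_j=1$ by continuity. Lemmata 15 and 16 give $\bar{\mathcal R}_T\gtrsim\Lambda_T$. ■

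**Proof of Theorem 12.** Factor $I-K=R^\top SR$, with $R$ unit lower triangular and $S$ diagonal. Since $S^{-1}=R(I-K)^{-1}R^\top$ dominates $RR^\top$, we have $S_{tt}\le1$. Also
$$\sum_t(1-S_{tt})\le-\ln\det(I-K)\le2\operatorname{tr}K.$$

The $t$th entry of $R(x-v*x)$ has the form $x_t-f_t(v)$, where $f_t(v)$ depends only on the past. Let expert $v$ predict $f_t(v)$, truncated to $[-1,1]$. Its loss at date $t$ is at most $S_{tt}(x_t-f_t(v))^2+4(1-S_{tt})$. Its total loss is therefore at most $\|x-v*x\|_K^2+8\operatorname{tr}K$.

The function $e^{-s^2/8}$ is concave on $[-2,2]$. By (9), the exponentially weighted average with prior $\Pi$ and learning rate $1/8$ loses at most $8\,\mathrm{KL}(Q_w,\Pi)$ more than the $Q_w$-average loss of the experts. Proposition 5 and continuity in $w$ give the upper bound.

For the lower bound, use the binary model of Lemma 16. The expected regret is at least $\mathbb E\|\tilde x-w*x\|^2$. This quantity does not increase if $\tilde x_t$ is truncated to $[-1/2,1/2]$. Let $q$ be the binary law with these truncated conditional means. Bounding each conditional relative entropy by the chi-squared divergence shows that the expected regret is at least $\frac34\mathrm{KL}(p_w,q)$. Now apply Lemma 15. ■

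### A.3 Upper Bounds for the Variance

A finite set $\mathcal N$ is a *$(\delta,b)$-cover* of a class of sequences if each member $f$ of the class has an $f'\in\mathcal N$ with
$$f_j\le f_j'\le(1+\delta)f_j+e^{-b},\qquad1\le j\le T.$$

**Lemma 17** *Let $b\ge1$. The nonincreasing sequences in $[0,1]$ have a $(1,b)$-cover with*
$$\ln\#\mathcal N\le CT+T\ln(1+b/T).$$
*The $\infty$-monotone sequences in $[0,1]$ have a $(1/T,b)$-cover with*
$$\ln\#\mathcal N\lesssim(\ell+b^{1/2})(\ell^2+\ln b).$$

**Proof.** For the first claim, round up to the grid $\{2^{-m}:0\le m\le M\}$, where $M=\lceil b/\ln2\rceil$. There are $\binom{T+M}T$ nonincreasing sequences on this grid.

For the second, write $f_{j+1}=\int_{[0,1]}\lambda^j\,\sigma(d\lambda)$. Round $f_1$ separately on a geometric grid of $O(bT)$ points. Put $F(z):=\int_{(0,1]}\lambda^z\sigma(d\lambda)$, which we may assume is not zero. Then $F(j)=f_{j+1}$ for $j\ge1$, and $|F(z)|\le F(\operatorname{Re}z)$. The function $\varphi:=-\ln F$ is nonnegative, nondecreasing and concave on $[0,\infty)$.

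Consider the blocks $[2^i,2^{i+1}]$ for $0\le i\le\log_2T$. If $\varphi(2^i)>b$, use the constant $e^{-b}$ on the block. For the remaining blocks, put $b_i:=\varphi(2^{i-1})-\varphi(2^{i-2})$. Then $\sum_ib_i\le b$ and $\varphi'(2^{i-1})\le2^{2-i}b_i$.

Bisect each of these blocks adaptively, as in Birman and Solomjak (1967). Accept the interval $[a-R,a+R]$ if
$$R\,[\varphi'(a-2R)-\varphi'(a+2R)]\le\ell,$$
and split it otherwise. At depth $m$, the doubled intervals lie in $[2^{i-1},\infty)$ and their interiors cover each point at most twice. So at most $\min(2^m,4b_i2^{-m}/\ell)$ intervals are split at that depth. Summing over $m$, the block ends with at most $1+C(b_i/\ell)^{1/2}$ intervals. By the Cauchy–Schwarz inequality, there are $O(\ell+b^{1/2})$ intervals in all. The bisection trees take $O(1)$ bits per interval to describe.

On an accepted interval define
$$\Phi(\zeta):=F(a+2R\zeta)\exp\{\varphi(a)+2R\zeta\varphi'(a)\},\qquad|\zeta|\le1.$$
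Concavity and the acceptance rule give $1\le\Phi\le T^2$ on $[-1,1]$. Also $|\Phi(\zeta)|\le\Phi(\operatorname{Re}\zeta)$, so the Taylor coefficients of $\Phi$ are bounded by $T^2$. The first $O(\ell)$ of them, rounded to multiples of $T^{-3}$, determine $\Phi$ on $[-1/2,1/2]$ with relative error at most $T^{-2}$.

By concavity, $\varphi(a)$ and $2R\varphi'(a)$ lie in $[0,2b]$. Round them in the same way. Thus $O(\ell^2+\ln b)$ bits determine $F$ on the interval with relative error $O(T^{-2})$. Multiplying the approximation by $1+1/(2T)$ gives the cover. ■

**Proof of the upper bounds in Theorem 8.** Take $\delta=1$ in (i), and $\delta=1/T$ in (ii) and (iii). Both sequences $w$ and $r$ in (1) belong to the corresponding class of Lemma 17. For integers $b\ge1$, let $\mathcal N_b$ be a $(\delta,\,2b+\ln(T/\delta))$-cover, and put
$$X_b:=\{x:b-1\le\max_t|\ln y_t|<b\}.$$

Given $w$, choose approximations $r',w'\in\mathcal N_b$. Let $P'$, with density $p'$, be the law with centred Gaussian conditionals of variance $h_t'=r_t'+\sum_{j<t}w_j'y_{t-j}$. On $X_b$ we have $h_t\ge e^{-b}$, and so $h_t\le h_t'\le(1+2\delta)h_t$. Hence $p_w\le e^{\delta T}p'$ on $X_b$.

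The weights in $h_t'$ sum to at most $1+2\delta$, so $\mathbb E'y_t\le e^{2\delta T}$. Next, $h_t'\ge h_t$, and $h_t$ is an average of $1,y_1,\dots,y_{t-1}$. Jensen's inequality and induction give $\mathbb E'y_t^{-1/4}\le C^T$. If $\rho<1$, then $h_t\ge1-\rho$, and this improves to $\mathbb E'y_t^{-1/4}\le C$.

By Markov's inequality, $P'(X_b)\le Ae^{-b/4}$, where $A=C^T$ in (i) and (iii), and $A=CT$ in (ii). By (2),
$$e^{\mathcal R_T}\le e^{\delta T}\sum_{b\ge1}(\#\mathcal N_b)^2\min(1,Ae^{-b/4}).$$
Lemma 17 bounds $2\ln\#\mathcal N_b$ by $CT+b/8$ in (i), and by $C\ell^4+b/8$ in (ii) and (iii). This proves (i) and (ii). In (iii), the terms with $b>16\ln A$ sum to $\exp\{O(\ell^4)\}$. There are $O(T)$ other terms, each with $\ln\#\mathcal N_b\lesssim T^{1/2}\ell^2$. ■

**Proof of the upper bound in Theorem 10.** We use a monotone net as in Kotłowski et al. (2016), with random rounding. Put
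$$\delta:=\tfrac16\big(B\ln(eT/B)/T\big)^{1/3}\le\tfrac16.$$
Let $M\asymp B/\delta$ be the least integer with $Te^{B-M\delta}\le(1-\rho)\delta$. Round every $r_t$ and $w_j$ without bias to an adjacent point of the grid $\{0\}\cup\{e^{-m\delta}:0\le m\le M\}$. Use one uniform random variable for all entries, so that the rounded sequences remain nonincreasing.

Let $h_t'$ be the resulting variance and $Z:=h_t'/h_t$. Then $\mathbb EZ=1$ and $|Z-1|\le3\delta$, so
$$\mathbb EZ^{-1}=1+\mathbb E[(Z-1)^2/Z]\le1+18\delta^2.$$
Together with $\mathbb E\ln Z\le0$, this shows that the forecast $N(0,(1+18\delta^2)h_t')$ loses on average at most $9\delta^2$ more than $N(0,h_t)$, whatever $x_t$ is. The uniform mixture of all such forecasts therefore has regret at most
$$9\delta^2T+2\ln\binom{T+M+1}{T}\lesssim\delta^2T+(B/\delta)\ln(eT/B).$$
This is the stated bound. ■

**Proof of Corollary 11.** Average the joint densities that attain the upper bounds in Theorem 8(i) and in Theorem 10 with $B=20\ell$. The regret is $O(T^{1/3}\ell^{4/3})$ when $\max_ty_t\le T^{20}$, and is always $O(T)$. Under $p_w$ we have $\mathbb Ey_t=1$, so the exceptional event has probability at most $T^{-19}$. The claim on $\mathcal R_T$ is Theorem 8(i). ■

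### A.4 Lower Bounds for the Variance

We construct families of decay patterns that can be told apart from the data.

**Condition 18** *The function $\varphi$ is concave on $[0,\infty)$, with $\varphi(0)=0$ and slopes in $[1/T,1/10]$. Put $\bar u_t:=e^{-\varphi(t)}$. The finite set $\mathcal U$ consists of at least two sequences $(u_t)_{t\ge0}$ with $0<u_t\le\bar u_t$. For distinct $u,u'\in\mathcal U$, the numbers $d_t:=|u_t-u_t'|/\bar u_t$ satisfy*
$$T\Big(T^{-1}\sum_{1\le t\le T/2}d_t^{2/5}\Big)^5\ge C_0\ln\#\mathcal U,\tag{11}$$
*where $C_0$ is a sufficiently large absolute constant.*

**Lemma 19** *Assume Condition 18. Let $T/2\le n\le T$, $Y>0$ and $0\le\alpha\le1$. For $u\in\mathcal U$, let $P_u$ be a law for $x_1,\dots,x_n$ with conditionals $N(0,h_t(u))$. Suppose that, with $y_0:=0$,*
$$|h_t(u)-Yu_t-\alpha y_{t-1}|\le T^{-4}\Big(Y\bar u_t+\sum_{s<t}\bar u_{t-s}y_s\Big).\tag{12}$$
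*Then there are disjoint events $A_u\subset\{\max_ty_t\le T^3Y\}$ with $P_u(A_u)\ge1/2$.*

**Proof.** Put $z_t:=y_t/(Y\bar u_t)$. Concavity gives $\bar u_s\bar u_{t-s}\le\bar u_t$. So the right side of (12), divided by $Y\bar u_t$, is at most $T^{-4}(1+\sum_{s<t}z_s)$. Hence
$$\frac{h_t(u)}{Y\bar u_t}\le2+e^{1/10}z_{t-1}+T^{-4}\sum_{s<t}z_s.$$
A standard normal variable has mean absolute value below $0.8$. Therefore
$$\mathbb E_uz_t^{1/2}\le0.8\Big(\sqrt2+1.06\,\mathbb E_uz_{t-1}^{1/2}+T^{-2}\sum_{s<t}\mathbb E_uz_s^{1/2}\Big),$$
and $\mathbb E_uz_t^{1/2}\le10$ by induction. The event $E:=\{\sum_tz_t^{1/2}\le40T\}$ thus has probability at least $3/4$ under every $P_u$.

On $E$ we have $\sum_tz_t\le1600T^2$, so $\max_ty_t\le T^3Y$. Moreover, for all $u,u'$,
$$\frac{h_t(u)}{Y\bar u_t}\le H_t:=2+2z_{t-1},\qquad\frac{|h_t(u)-h_t(u')|}{Y\bar u_t}\ge d_t-\frac2T.$$

The Hellinger affinity of $N(0,h)$ and $N(0,h')$ is $\{1-(h-h')^2/(h+h')^2\}^{1/4}$. Let $S$ be minus the sum over $t$ of the log affinities of the conditionals of $P_u$ and $P_{u'}$. On $E$ we have $\sum_tH_t^{1/2}\le CT$, so Hölder's inequality and (11) give
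$$S\ge\frac1{32}\sum_t\frac{d_t^2}{H_t^2}-1\ge\frac{(\sum_td_t^{2/5})^5}{32(\sum_tH_t^{1/2})^4}-1\ge3\ln\#\mathcal U.$$
By successive conditioning, $\mathbb E_u[(p_{u'}/p_u)^{1/2}e^S]=1$. Hence $P_u(E\cap\{p_{u'}\ge p_u\})\le(\#\mathcal U)^{-3}$. Take $A_u:=E\cap\{p_u>p_{u'}\text{ for all }u'\ne u\}$. ■

A burst takes several dates to build up, and we must undo the smoothing that this causes. Consider operators on bounded sequences of the form
$$(Av)_t=v_t+\sum_{i\ge1}\pi_iv_{t+i},\qquad\pi_i\ge0,\quad\sum_i\pi_i\le1/4.\tag{13}$$
They commute with $\Delta$, and multiply each sequence $(\lambda^t)$, $0<\lambda<1$, by a number in $[1,5/4]$. The Neumann series shows that they are invertible, with
$$|(A^{-1}v)_t|\le2\sup_{s\ge t}|v_s|.\tag{14}$$

**Lemma 20** *Assume Condition 18 with $\varphi(T)\le B\le T/2$. Suppose $A^{-1}u$ is $k$-monotone for all $u\in\mathcal U$ and all $A$ as in (13). Then, for $0<\rho\le1$,*
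$$\mathcal R_T\ge\mathcal R_T(B+10\ell)\ge\ln\#\mathcal U-C(B+\ell).$$

**Proof.** Let $m$ be the least integer with $10^{m-1}\ge2e^BT^9$. Then $m\le T/2$. Restrict the first $m$ observations by
$$10^s\le y_s\le2\cdot10^s\quad(s<m),\qquad y_m\le1.\tag{15}$$
Any filter in the class with $w_1\ge\rho/2$ has $h_1=1$ and $\rho y_{s-1}/2\le h_s\le y_{s-1}$ for $2\le s\le m$. Its conditional density at $x_s$ is thus at least $c10^{-s/2}$. The product of these lower bounds has integral at least $e^{-Cm}$ over (15).

Fix observations satisfying (15). In (13), take $\pi_i=y_{m-1-i}/y_{m-1}$ for $1\le i\le m-2$, and zero otherwise. These sum to at most $2/9$. For $u\in\mathcal U$, put $v:=A^{-1}u$ and
$$w_j:=(\rho/2)1\{j=1\}+T^{-5}v_{j-1}.$$
By (14), $v_t\le2\bar u_t$, so $\sum_tv_t\le4T$. Hence $w\in\mathcal W_k(\rho)$. This filter depends on the first $m$ observations, which is allowed because the supremum in (2) is inside the integral.

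Put $Y:=T^{-5}y_{m-1}$. At date $m+t$, the first $m-1$ observations contribute exactly $Y(Av)_t=Yu_t$ to (1). The initial value and $y_m$ contribute at most $2\le T^{-4}Y\bar u_t$. Also $T^{-5}v_{j-1}\le T^{-4}\bar u_j$. So the remaining $n=T-m$ observations satisfy (12) with $\alpha=\rho/2$.

By Lemmata 19 and 15, the integral in (2) is at least $e^{-Cm}\#\mathcal U/2$. Only data with $\max_ty_t\le2\cdot10^{m-1}\le e^BT^{10}$ have been used. ■

**Proof of the lower bounds in Theorem 8(i) and Theorem 10.** Let $k<\infty$ and $\ell\le B\le c_0T$. Put
$$a:=B/T,\quad L:=\lceil C_1a^{-2k/(2k+1)}\rceil,\quad N:=\lfloor T/(2L)\rfloor,\quad\eta:=c_1(aL)^k.$$
The constants are fixed in the order $c_1,C_1,c_0$. For small $c_0$, we have $aL\le1$ and $a\le1/10$.

Fix a smooth function $\chi$, with values and support in $[0,1]$, that equals one on $[1/4,3/4]$. Take $\varphi(t)=at$ and
$$u_t:=\tfrac12(e^{-at}+\xi_t),\qquad\xi_t:=\eta e^{-at}\sum_{i=1}^N\theta_i\chi(t/L-i+1),$$
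with $\theta$ in a Gilbert–Varshamov subset of $\{0,1\}^N$. For $m\le k$,
$$|\Delta^m\xi_t|\le C\eta L^{-m}e^{-at}\le Cc_1a^me^{-at}.$$
On the other hand, $(-\Delta)^mA^{-1}$ maps $(e^{-at})$ to a sequence bounded below by $\frac12(a/2)^me^{-at}$. By (14), $A^{-1}u$ is $k$-monotone if $c_1$ is small.

Two distinct members have $d_t=\eta/2$ on at least $cT$ dates $t\le T/2$. So the left side of (11) is at least $cT\eta^2\ge cc_1^2C_1^{2k+1}N$, and (11) holds for large $C_1$.

Now $N\asymp B(T/B)^{1/(2k+1)}$. For small $c_0$, the term $N/8$ is at least twice the cost $C(B+\ell)$ in Lemma 20. Hence
$$\mathcal R_T(B+10\ell)\gtrsim T^{1/(2k+1)}B^{2k/(2k+1)}.$$
Taking $B=c_0T$ proves Theorem 8(i). Taking $k=1$ and replacing $B$ by $\min(B/2,c_0T)$ proves Theorem 10. ■

For $k=\infty$, we give each of many time windows its own group of exponentials. Put $n:=\lfloor\ell/1000\rfloor$, $M:=\lfloor T^{1/1000}\rfloor$ and $\Theta:=\{1/M,2/M,\dots,1\}^n$. Then $\ln\#\Theta\asymp\ell^2$.

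**Lemma 21** *Let $T^{1/2}\le L_1\le\dots\le L_G$ be integers with $\sum_gL_g\le T/2$ and $\sum_g\ell/L_g\le1/100$. There is a function $\varphi$ as in Condition 18 with*
$$\varphi(T)\le1+6\ell\sum_{g\le g'}L_g/L_{g'},$$
*and there are sequences $u(\theta)\le\bar u$, for $\theta\in\Theta^G$, with the following properties. Each is a positive combination of decaying exponentials. The dates up to $T/2$ contain disjoint windows of lengths $L_g$, and if $\theta_g\ne\theta_g'$, then $d_t\ge T^{-1/100}$ on at least $L_g/7$ dates of window $g$.*

**Proof.** Window $g$ is $[t_g,t_{g+1})$, where $t_1=0$ and $t_{g+1}=t_g+L_g$. Give $\varphi$ slope $a_{G+1}:=1/T$ after $t_{G+1}$, and slope $a_g:=a_{g+1}+6\ell/L_g$ on window $g$. The claims about $\varphi$ follow. For $1\le i\le n$ define
$$e_{gi}(t):=\exp\{-\varphi(t_g)-(a_g+i/L_g)(t-t_g)\}.$$

The function $\varphi(t)+\ln e_{gi}(t)$ is concave on $[0,\infty)$, with maximum zero at $t_g$. On any window $g'\ne g$, its slope has absolute value at least $5\ell/L_{g'}$. So $e_{gi}\le\bar u/T$ on the middle third of every other window, and at all points beyond that third as seen from $t_g$. At each date, at most three groups therefore contain a term above $\bar u_t/T$. It follows that
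$$u_t(\theta):=\frac1{4n}\sum_{g,i}\theta_{gi}e_{gi}(t)\le\bar u_t.$$

On the middle third of window $g$,
$$4n\,d_t\ge|P(z_t)|-Gn/T,$$
where $z_t:=e^{-(t-t_g)/L_g}$ and $P(z):=\sum_i(\theta_{gi}-\theta'_{gi})z^i$. If $\theta_g\ne\theta_g'$, some coefficient of $P$ has modulus at least $1/M$.

We claim that $|P(z_t)|\ge200^{-n}/M$ on at least half of the dates in this third. Otherwise we could choose $n+1$ exceptional dates at least $L_g/(8n)$ apart. The corresponding points $z_t$ would be at least $1/(16n)$ apart. Lagrange interpolation at these points would bound every coefficient of $P$ by
$$\frac{200^{-n}}M\sum_{i=0}^n\frac{2^n(16n)^n}{i!\,(n-i)!}\le\frac{(64e/200)^n}M<\frac1M,$$
a contradiction. Since $200^nM\le T^{0.007}$ and $G\le T^{1/2}$, the result follows. ■

**Proof of the lower bound in Theorem 8(ii).** For a large constant $\kappa$, apply Lemma 21 with
$$G:=\lfloor\ell^2/(100\kappa)\rfloor,\qquad L_g:=\lceil T^{0.98}e^{\kappa g/\ell}\rceil.$$
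Then $\varphi(T)\le C\ell^4/\kappa^2$. Let $\mathcal U$ contain all the $u(\theta)$, so that $\ln\#\mathcal U\asymp\ell^4/\kappa$. The left side of (11) is at least $cT^{0.88}$, so Condition 18 holds.

Each $A^{-1}u$ is again a positive combination of decaying exponentials, and hence is $\infty$-monotone. Lemma 20 gives
$$\mathcal R_T\ge c\ell^4/\kappa-C\ell^4/\kappa^2-C\ell,$$
with $c,C$ independent of $\kappa$. Fixing $\kappa$ large enough proves the claim. ■

**Proof of the lower bound in Theorem 8(iii).** Apply Lemma 21 with $G:=\lfloor(T/\ell)^{1/2}/20\rfloor$ and $L_g:=\lfloor T/(2G)\rfloor$. A greedy choice gives at least $2^{-G}(\#\Theta)^{G/2}$ elements of $\Theta^G$, any two of which differ in at least $G/2$ groups. The corresponding family has $\ln\#\mathcal U\asymp T^{1/2}\ell^{3/2}$. The left side of (11) is at least $cT^{0.98}$, so Condition 18 holds.

Put $Y:=T^{-5}$ and, for $u\in\mathcal U$,
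$$w_j:=(1-Yu_0)1\{j=1\}+Y(u_{j-1}-u_j).$$
Then $w\in\mathcal W_\infty(1)$, $r_{t+1}=Yu_t$ for $t\ge1$, and $|w_j-1\{j=1\}|\le2Y\bar u_j$.

The event $|x_1|\le Y$ has the same probability, at least $Y/2$, under every filter. On this event, $x_2,\dots,x_T$ satisfy (12) with $\alpha=1$. Lemmata 19 and 15, together with (2), give $\mathcal R_T\ge\ln\#\mathcal U-C\ell$. ■
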